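\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbf{Prob}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\Pin}{\Psi_{\mathrm{in}}}
\newcommand{\Pout}{\Psi_{\mathrm{out}}}
\DeclareMathOperator{\tr}{tr}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Sampling the Lightest Basis Beats Importance Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

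\begin{document}
\maketitle

\begin{abstract}
Importance sampling speeds up stochastic training by drawing examples of
large norm more often, and Csiba and Richt\'arik extended it to minibatches.
The resulting complexity of dual-free SDCA is proportional to the total
squared norm of the examples, and no sampling can do better within the
standard analysis. We show that the unchanged algorithm can be much faster
with high probability. Suppose that the examples are linearly dependent, the
losses are strongly convex, and the regularization is small enough. Then a
bucket sampling concentrated on the \emph{shortest} examples replaces the
total squared norm by that of a \emph{minimum-weight basis}. For $n$ examples
of rank $r$ in general position, this is smaller by a factor of at least
$n/r$. We also prove a lower bound for every such data matrix, every sampling
and every stepsize, provided the curvature of the losses may vary over a wide
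enough range. It matches the upper bound up to an absolute constant for all
minibatch sizes up to the stable rank of the basis.
\end{abstract}

\section{Introduction}

Linear predictors are commonly trained by minimizing a regularized empirical
risk with a method that reads a few random examples per iteration. The
distribution of these examples, called the \emph{sampling}, is left to the
user. This paper asks how much can be gained by choosing it well. We study
dual-free stochastic dual coordinate ascent (dfSDCA) \cite{SS,dfSDCA}, the
method for which Csiba and Richt\'arik \cite{CR} introduced importance
sampling for minibatches.

\subsection{Known ways of choosing the sampling}

With \emph{uniform sampling}, the complexity bound depends on the largest
squared norm of an example. \emph{Importance sampling} replaces this maximum
by the average \cite{NSync,ZZ,Quartz}. Among samplings of one example it
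minimizes the bound on the number of iterations, and also the bound on the
arithmetic cost \cite{FaceOff}.

\emph{Bucket sampling} \cite{CR} carries this gain over to minibatches by
drawing one example from each of $\tau$ groups. Other nonuniform minibatch
samplings were later developed for coordinate descent \cite{HR}, SAGA
\cite{QQR} and SGD \cite{Gower}. These works all control a second moment of
the update, which forces long examples to be drawn often. Hanzely and
Richt\'arik \cite{HR} give limits on the minibatch speedup that an analysis of
this kind can certify. Such limits concern the complexity bound, and leave
open what the algorithm does when the second moment is not controlled.

\subsection{Two related ideas}

The first idea is that \emph{typical runs can converge although the expected
error diverges}. For SGD this is studied through Lyapunov exponents and
moments of small order \cite{GSZ,CE}. Altschuler and Parrilo \cite{AP} exploit
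it to accelerate gradient descent with random stepsizes.

The second idea is to \emph{eliminate a block of coordinates}. Diakonikolas
and Orecchia \cite{DO} minimize exactly over the least smooth block. Closest
to our work, Lok and Rebrova \cite{LR} solve positive semidefinite systems by
a coordinate descent method that keeps a set of pivot equations exactly
satisfied. Its rate is governed by a Schur complement. Both methods change
the update rule. We show that in dfSDCA the sampling alone can carry out such
an elimination, at the price of rare large errors.

\section{Contributions}

\paragraph{A faster sampling.}
We give a convergence theorem for samplings concentrated on a small
\emph{core} of examples (Theorem~\ref{thm:core}). Taking the core to be a
basis of least total squared norm gives a bucket sampling
(Theorem~\ref{thm:basis}). For one example per iteration and small
regularization, the complexity is $1/(n\lambda\gamma)$ times the following
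quantity, up to an absolute constant.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|}
\hline
uniform sampling & importance sampling & basis sampling (this paper)\\ \hline
$n\max_i\|\bX_{:i}\|^2$ & $\sum_{i=1}^n\|\bX_{:i}\|^2$ &
$\min_{K\text{ a basis}}\sum_{i\in K}\|\bX_{:i}\|^2$\\ \hline
\end{tabular}
\end{center}

\paragraph{A matching lower bound.}
The last entry cannot be improved on any data matrix, by any sampling and
stepsize that work for a wide enough class of strongly convex losses
(Theorem~\ref{thm:lower}). The bound applies to the iterates themselves and
allows arbitrary correlations within a minibatch.

\paragraph{An example with moderate regularization.}
We give ridge regression problems on which importance sampling has nothing to
exploit, while a core sampling improves the rate by an arbitrarily large
factor $m$. The regularization needs to be only about $m^2$ times smaller than
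the customary $1/n$ (Section~\ref{sec:example}).

\section{The Problem}

Given $\bX\in\R^{d\times n}$, $\lambda>0$ and convex $1/\gamma$-smooth losses
$\phi_i$, the task in \cite{CR} is to minimize
$\frac1n\sum_i\phi_i(\bX_{:i}^\top w)+\frac\lambda2\|w\|^2$. Put
$\bA=[a_1,\dots,a_n]:=\bX/\sqrt{n\lambda\gamma}$ and
$f_i(z):=\phi_i(\sqrt\gamma z)$. After multiplying $w$ by $\sqrt{n\lambda}$
and the objective by $n$, the problem reads
\[
\min_w\ P(w):=\sum_{i=1}^n f_i(a_i^\top w)+\tfrac12\|w\|^2,
\]
where each $f_i$ is convex and $1$-smooth. For $0<\mu\le1$, let
$\mathcal L_\mu$ be the class of losses for which every $f_i$ is also
$\mu$-strongly convex. Thus $\mathcal L_1$ is ridge regression. Matrix norms
are spectral unless marked otherwise, $\|y\|_\bH^2:=y^\top\bH y$, and $\bA_J$
consists of the columns indexed by $J\subseteq[n]$. We write
\[
\bG:=\bA^\top\bA,\qquad \bM:=\bI+\bG,\qquad \kappa:=\|\bM\|.
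\]

Theorem~\ref{thm:core} holds for every $\bA$. The other results concern data
of the form
\begin{equation}\label{eq:model}
\bA=\begin{bmatrix}\sqrt\Lambda\,\bU\\ \bZ\end{bmatrix},
\qquad \Lambda\ge1,\qquad \|\bZ\|\le1,
\end{equation}
where $\bU=[u_1,\dots,u_n]\in\R^{r\times n}$ has rank $r<n$ and no zero
column. Up to a rotation, every $\bX$ with nonzero, linearly dependent columns
has this form once $n\lambda\gamma\le1$, with $\bZ=0$ and
$\Lambda=1/(n\lambda\gamma)$. The block $\bZ$ allows additional weak features,
so that $\bA$ may have full rank and the primal problem may be ill
conditioned.

\section{The Algorithm}

A sampling $\hat S$ is a random subset of $[n]$ with
$p_i:=\Prob(i\in\hat S)>0$ for all $i$. Given a stepsize $\theta>0$, put
$h_i:=\theta/p_i$. In each iteration dfSDCA draws an independent copy $S$ of
$\hat S$ and, with $w=\bA\alpha$, sets
\begin{equation}\label{eq:alg}
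\Delta_i=\alpha_i+f_i'(a_i^\top w),\qquad
\alpha_i^+=\begin{cases}\alpha_i-h_i\Delta_i,& i\in S,\\
\alpha_i,& i\notin S.\end{cases}
\end{equation}
This is Algorithm~1 of \cite{CR}, with $\alpha$ multiplied by $\sqrt\gamma$.

\subsection{Complexity with high probability}

The functions $\psi_i(\beta):=f_i^*(-\beta)$ are $1$-strongly convex. We
measure progress by the dual error
\[
\Psi(\alpha):=D(\alpha)-\min D,\qquad
D(\alpha):=\sum_i\psi_i(\alpha_i)+\tfrac12\|\bA\alpha\|^2,
\]
and write $\Psi_t:=\Psi(\alpha^{(t)})$, assuming $\Psi_0<\infty$. The
minimizers of $D$ and $P$ satisfy $w^*=\bA\alpha^*$ and
$\alpha_i^*=-f_i'(a_i^\top w^*)$. Strong convexity gives
\begin{equation}\label{eq:sc}
\Psi(\alpha)\ge\tfrac12\|\alpha-\alpha^*\|^2+\tfrac12\|w-w^*\|^2 .
\end{equation}
The right side is $n$ times the potential used in \cite{CR}, and on
$\mathcal L_\mu$ it is at least $\mu\Psi$. It follows that
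$P(w)-P(w^*)\le\kappa\Psi$. If $\bZ=\bI$ in \eqref{eq:model}, then on
$\mathcal L_\mu$ we also have $P(w)-P(w^*)\ge\mu\Psi/2$, so the primal and dual
errors have the same exponential rate.

\begin{definition}[Complexity]
$T_\mu(\hat S,\theta)$ is the least positive integer $T$ such that, for all
losses in $\mathcal L_\mu$ and all starting points,
\begin{equation}\label{eq:T}
\Prob\big(\Psi_t>e^{-t/T}\Psi_0\big)\le e^{-t/T}\qquad\text{for all }t\ge T.
\end{equation}
It is infinite if there is no such $T$.
\end{definition}

So for $\epsilon\le1/e$, any $t\ge T\log(1/\epsilon)$ iterations reduce the
error to $\epsilon\Psi_0$ with probability at least $1-\epsilon$.

\section{Core Sampling}

\subsection{The limit of the standard analysis}

We say that numbers $v_i$ satisfy the expected separable overapproximation
$\mathrm{ESO}(J,\bH)$ if
\[
\E\Big\|\sum_{i\in\hat S\cap J}y_ia_i\Big\|_\bH^2\le\sum_{i\in J}p_iv_iy_i^2
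\qquad\text{for all }y.
\]
The analysis in \cite{CR} assumes $\mathrm{ESO}([n],\bI)$ and
\begin{equation}\label{eq:step}
\theta(1+v_i)\le p_i\qquad\text{for all }i.
\end{equation}
These conditions give $\E\Psi_t\le e^{-\theta t}\Psi_0$ (see
Lemma~\ref{lem:step}), and hence $T_\mu\le\lceil2/\theta\rceil$. They also
imply $v_i\ge\|a_i\|^2$ and, by Jensen's inequality,
$\max_iv_i/p_i\ge\|\bA\|^2$. Every sampling with $\E|\hat S|\le\tau$ that is
analyzed in this way therefore has
\begin{equation}\label{eq:barrier}
1/\theta\ge\max\{\tr\bM/\tau,\ \kappa\}.
\end{equation}
The next observation shows that a sharper analysis in expectation cannot
remove the second term, and that tuning the stepsize of importance sampling
cannot remove the first.

\begin{proposition}\label{prop:mean}
Consider ridge regression on data \eqref{eq:model} with $\kappa\ge4$.
\begin{itemize}
\item[(i)] For every $\hat S$ and $\theta$, some starting point with
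$\Psi_0>0$ has $\E\sqrt{\Psi_t}\ge(1-4/\kappa)^t\sqrt{\Psi_0}$ for all $t$. If
$\theta>2/\kappa$, some starting point has $\E\sqrt{\Psi_t}\to\infty$.
\item[(ii)] If $|\hat S|=1$ and $p_i=\bM_{ii}/\tr\bM$, then
$T_1(\hat S,\theta)\ge\tr\bM/32$ for every $\theta$.
\end{itemize}
\end{proposition}
\begin{proof}
Here $\Psi=\frac12\|\alpha-\alpha^*\|_\bM^2$ and
$\E\alpha^{(t)}-\alpha^*=(\bI-\theta\bM)^t(\alpha^{(0)}-\alpha^*)$. If
$\alpha^{(0)}-\alpha^*$ is an eigenvector with eigenvalue $\varrho$, Jensen's
inequality gives $\E\sqrt{\Psi_t}\ge|1-\theta\varrho|^t\sqrt{\Psi_0}$. The
largest eigenvalue is $\kappa$, and the smallest is at most $2$ because $r<n$.
This proves (i).

In (ii), a step on $i$ changes $\Psi$ by
$-h_i(1-\theta\tr\bM/2)\Delta_i^2$. If $\theta\tr\bM\ge2$, the error never
decreases and $T_1=\infty$. Otherwise it never increases. At $t=4T_1$ we then
get $1-8\theta T_1\le\E\sqrt{\Psi_t/\Psi_0}\le e^{-2}+e^{-4}<1/2$, using the
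smallest eigenvalue. Hence $T_1>1/(16\theta)>\tr\bM/32$.
\end{proof}

\subsection{Convergence with a core}

Split $[n]$ into two nonempty sets, the core $K$ and the rest $R$. Suppose that
most minibatches lie inside $K$. Between two visits to $R$, the core variables
have time to become nearly optimal. From the point of view of $R$, the core
losses then act as part of the regularizer. The examples in $R$ may therefore
be measured in a much weaker norm, and drawn much less often.

\begin{theorem}\label{thm:core}
Let $f_i$ be $\mu$-strongly convex for $i\in K$, and define
\[
\bQ:=\bI+\mu\bA_K\bA_K^\top,\qquad
\Gamma:=\mu\,\lambda_{\min}(\bI+\bA_K^\top\bA_K),\qquad
q:=\Prob(\hat S\not\subseteq K).
\]
Let $v_1,\dots,v_n$ satisfy $\mathrm{ESO}(K,\bI)$, $\mathrm{ESO}(R,\bQ^{-1})$
and \eqref{eq:step}. If $s\in(0,1]$ satisfies
\begin{equation}\label{eq:sep}
2q\kappa^{2s}\le s\theta\sqrt\Gamma,
\end{equation}
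then
\[
\E[\Psi_t^s]\le2e^{-s\theta t/2}\,\Psi_0^s\qquad\text{for all }t\ge0.
\]
\end{theorem}

The proof is in Section~\ref{sec:proofcore}. A visit to $R$ may increase the
error greatly, and a second visit before the core has recovered can make the
increase last. Condition \eqref{eq:sep} makes such collisions rare enough to
be harmless for the $s$-th moment. The theorem implies that $\Psi_t\to0$
almost surely and, by Markov's inequality, that
\begin{equation}\label{eq:hp}
t\ge\frac2\theta\Big(\log\frac1\epsilon+\frac1s\log\frac2\delta\Big)
\quad\Longrightarrow\quad\Prob(\Psi_t>\epsilon\Psi_0)\le\delta.
\end{equation}

\section{Basis Sampling}

Consider data \eqref{eq:model}. Call $K\subset[n]$ a \emph{basis} if $\bU_K$ is
invertible, and let
\[
W:=\min_{K\text{ a basis}}\sum_{i\in K}\|u_i\|^2,\qquad
W_\infty:=\min_{K\text{ a basis}}\max_{i\in K}\|u_i\|^2.
\]
The greedy algorithm attains both minima: scan the $u_i$ by increasing norm and
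keep each one that is independent of those already kept. We call the result
the \emph{lightest basis}. If the columns are in general position, it consists
of the $r$ shortest, and so $W\le(r/n)\|\bU\|_F^2$.

\subsection{Construction}

Let $K$ be the lightest basis and let $\tau\in\{1,\dots,r\}$. Define
\[
W_\tau:=\frac W\tau+\|\bU_K\|^2,\qquad
v_i:=\tau\Big(1+\frac2\mu\|\bU_K^{-1}u_i\|^2\Big)\quad(i\in R),\qquad
\bar v:=\sum_{i\in R}(1+v_i).
\]
\emph{Basis sampling} is the following bucket sampling, used with the stepsize
$\theta=1/(4\Lambda W_\tau)$.
\begin{enumerate}
\item Place the elements of $K$ into $\tau$ buckets one at a time, each into a
bucket whose current sum of $\|u_i\|^2$ is smallest. Distribute $R$
arbitrarily.
\item Give each $i\in R$ the probability $p_i=\theta(1+v_i)$. In each bucket,
divide the remaining probability among the core examples in proportion to
$\|u_i\|^2$.
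\item Draw one example from each bucket, independently.
\end{enumerate}

\begin{theorem}\label{thm:basis}
Suppose that
\begin{equation}\label{eq:large}
\mu\Lambda\,\sigma_{\min}^2(\bU_K)\ge100\,\bar v^2\kappa^{4/5}.
\end{equation}
Then basis sampling is well defined, and
\[
T_\mu(\hat S,\theta)\le77\,\Lambda\Big(\frac W\tau+\|\bU_K\|^2\Big).
\]
For fixed $\bU$ and $\mu$, condition \eqref{eq:large} holds for all
sufficiently large $\Lambda$, uniformly in $\bZ$.
\end{theorem}
\begin{proof}
The last claim holds because $\kappa\le2+\Lambda\|\bU\|^2$ and $\bar v$ depends
on neither $\Lambda$ nor $\bZ$. Condition \eqref{eq:large} implies
$\theta\bar v\le1/2$, and $\Lambda\|u_i\|^2\ge5$ for $i\in K$. Every bucket
contains a core example, and its core has weight at most
$W/\tau+W_\infty\le W_\tau$. So the sampling is well defined, and
$p_i\ge\|u_i\|^2/(2W_\tau)$ for $i\in K$.

By independence of the buckets,
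\[
\E\Big\|\sum_{i\in\hat S\cap K}y_ia_i\Big\|^2
\le\Big\|\sum_{i\in K}p_iy_ia_i\Big\|^2+\sum_{i\in K}p_iy_i^2\|a_i\|^2.
\]
Thus $v_i:=\|a_i\|^2+p_i\|\bA_K\|^2$ satisfies $\mathrm{ESO}(K,\bI)$, and for
$i\in K$
\[
\frac{1+v_i}{p_i}\le\frac{2W_\tau(2+\Lambda\|u_i\|^2)}{\|u_i\|^2}+\Lambda W_\tau+1
\le3\Lambda W_\tau+\frac{5W_\tau}{\|u_i\|^2}\le\frac1\theta.
\]
For $R$ we use the identity
\begin{equation}\label{eq:Qinv}
\|a\|_{\bQ^{-1}}^2=\min_\beta\big\{\|\beta\|^2/\mu+\|a-\bA_K\beta\|^2\big\}.
\end{equation}
For $a=a_i$, the choice $\beta=\bU_K^{-1}u_i$ cancels the upper block in
\eqref{eq:model}. Hence
$\|a_i\|_{\bQ^{-1}}^2\le\|\beta\|^2/\mu+1+\|\beta\|^2\le v_i/\tau$. Since
$|\hat S|=\tau$, the Cauchy--Schwarz inequality gives
$\mathrm{ESO}(R,\bQ^{-1})$.

Finally, $q\le\theta\bar v$ and $\Gamma\ge\mu\Lambda\sigma_{\min}^2(\bU_K)$, so
\eqref{eq:large} implies \eqref{eq:sep} with $s=1/5$. Let
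$T=\lceil19/\theta\rceil\le77\Lambda W_\tau$ and $x=t/T\ge1$. By
Theorem~\ref{thm:core} and Markov's inequality,
$\Prob(\Psi_t>e^{-x}\Psi_0)\le2e^{x/5-19x/10}\le e^{-x}$.
\end{proof}

The right side of \eqref{eq:barrier} is at least
$\frac\Lambda2(\|\bU\|_F^2/\tau+\|\bU\|^2)$. Theorem~\ref{thm:basis} has the
same expression with $\bU_K$ in place of $\bU$: the examples outside the basis
no longer contribute.

\subsection{Optimality}

\begin{theorem}\label{thm:lower}
For every $\bU$ as in \eqref{eq:model} there is $\mu_0>0$ such that the
following holds for all $\mu\le\mu_0$, $\Lambda\ge1$ and $\|\bZ\|\le1$. If a
sampling and a stepsize have $T:=T_\mu(\hat S,\theta)\le\Lambda\|\bU\|_F^2$,
then there is a basis $K$ with
\begin{equation}\label{eq:must}
p_i\ge\frac{\Lambda\|u_i\|^2}{15\,T}\qquad\text{for all }i\in K.
\end{equation}
Consequently, for $\tau\ge1$, every sampling with $\E|\hat S|\le\tau$ and every
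stepsize satisfy
\[
T_\mu(\hat S,\theta)\ge\frac\Lambda{15}\max\Big\{\frac W\tau,\ W_\infty\Big\}.
\]
\end{theorem}

The proof is in Section~\ref{sec:prooflower}. Let $K$ be the lightest basis,
let $\mu\le\mu_0$, and assume \eqref{eq:large}. The two theorems give, with
absolute implied constants,
\[
\boxed{\ \min_{\theta,\ \hat S:\ \E|\hat S|\le\tau}T_\mu(\hat S,\theta)
=\Theta\Big(\frac{\Lambda W}\tau\Big)\quad\text{for all integers }
1\le\tau\le\frac{\|\bU_K\|_F^2}{\|\bU_K\|^2}.\ }
\]
This range always contains $\tau=1$. If $\|\bU_K\|^2=O(W_\infty)$, as for a
nearly orthogonal basis, the bounds match for every $\tau$; for $\tau>r$ one
uses $r$ buckets. Moreover, \eqref{eq:must} shows that any sampling with
$p_i=O(\tau\|u_i\|^2/\|\bU\|_F^2)$ has complexity
$\Omega(\Lambda\|\bU\|_F^2/\tau)$, whatever its stepsize and correlations.

\section{An Example}\label{sec:example}

\subsection{Equally important minibatches}

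Condition \eqref{eq:large} asks for very small regularization, partly because
independent buckets visit $R$ one example at a time. Visiting $R$ in whole
minibatches needs much less. Consider ridge regression with
$\bU=[\bU_1,\dots,\bU_m]$, where $m\ge2$ and each $\bU_l$ is an $r\times r$
orthogonal matrix. All $u_i$ have the same norm, and all blocks have the same
spectrum.

Let $\theta=1/(\Lambda+4m-2)$. Let $\hat S$ be the first block with probability
$(\Lambda+2)\theta$, and each other block with probability $4\theta$. Every
minibatch has size $r$.

\begin{proposition}
If $\sqrt\Lambda\ge44\,m\log\kappa$, then for $\epsilon,\delta\in(0,1)$ we have
$\Psi_t\le\epsilon\Psi_0$ with probability at least $1-\delta$ whenever
\[
t\ge4\Lambda\big(\log(1/\epsilon)+2\log\kappa\,\log(2/\delta)\big).
\]
\end{proposition}
\begin{proof}
Let $K$ be the first block. Then $v_i=\Lambda+1$ satisfies
$\mathrm{ESO}(K,\bI)$. If $\bA_l$ is the $l$-th block of $\bA$, $l\ge2$, then
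\eqref{eq:Qinv} with $\beta=\bU_1^\top\bU_ly$ gives
$\|\bA_ly\|_{\bQ^{-1}}^2\le3\|y\|^2$. So $v_i=3$ satisfies
$\mathrm{ESO}(R,\bQ^{-1})$, and \eqref{eq:step} holds. We have
$q\le4m\theta$, $\Gamma\ge\Lambda$ and $16e<44$, so \eqref{eq:sep} holds with
$s=1/(2\log\kappa)$. Now use \eqref{eq:hp} and $1/\theta\le2\Lambda$.
\end{proof}

Here $\kappa\ge m\Lambda$. By Proposition~\ref{prop:mean}(i), a guarantee on
$\E\Psi_t$ requires $\Omega(m\Lambda\log(1/\epsilon))$ iterations for every
sampling, even the full batch. The rate has improved by a factor of order $m$,
and this needs only $\Lambda=1/(n\lambda\gamma)$ of order $m^2\log^2m$. For
such $\Lambda$, the coefficient $4\Lambda$ is within a factor $O(\log m)$ of
$m\sqrt\Lambda$, the corresponding coefficient for accelerated coordinate
descent \cite{HR}.

\subsection{Conclusion}

For small regularization, the best complexity that sampling can give dfSDCA is
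set by the lightest basis. Our results count iterations. They ignore the cost
of finding the basis, and we do not claim to outperform accelerated or
preconditioned solvers. The upper bound needs strongly convex core losses, so
it does not cover the logistic loss. The lower bound is a worst case over
$\mathcal L_\mu$, with $\mu_0$ depending on the data. We leave open whether it
holds for ridge regression alone, and what the optimum is for large
minibatches when the basis is far from orthogonal.

\section{Proof of Theorem~\ref{thm:core}}\label{sec:proofcore}

\subsection{A one-step lemma}

The following is the usual SDCA estimate \cite{SDCA,Quartz}, modified to allow
the step to be computed at an inexact primal point.

\begin{lemma}\label{lem:step}
Let $\Phi(\alpha_J)=\sum_{i\in J}\psi_i(\alpha_i)+\chi(\bA_J\alpha_J)$, where
$\chi$ is convex and $1$-smooth with respect to $\|\cdot\|_\bH$. Put
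$\bar w:=\nabla\chi(\bA_J\alpha_J)$ and
\[
\ell_i(\beta):=\psi_i(\beta)+\beta\,a_i^\top\bar w,\qquad
\mathrm{gap}:=\sum_{i\in J}\big(\ell_i(\alpha_i)-\min\ell_i\big).
\]
Then $\mathrm{gap}\ge\Phi(\alpha_J)-\min\Phi$. If $\mathrm{ESO}(J,\bH)$ and
\eqref{eq:step} hold, the step \eqref{eq:alg} satisfies
\[
\E\,\Phi(\alpha_J^+)\le\Phi(\alpha_J)-\theta\,\mathrm{gap}
+\tfrac\theta2\|\bA_J^\top(w-\bar w)\|^2.
\]
\end{lemma}
\begin{proof}
The first claim follows by bounding $\chi$ below by its tangent plane. For the
second, let $\beta_i:=-f_i'(a_i^\top w)$. For $i\in S$ we have
$\alpha_i^+=(1-h_i)\alpha_i+h_i\beta_i$ with $h_i\le1$. Smoothness of $\chi$
and strong convexity of $\ell_i$ give
\begin{equation}\label{eq:path}
\Phi(\alpha_J^+)-\Phi(\alpha_J)\le
\sum_{i\in S\cap J}h_i\Big(\ell_i(\beta_i)-\ell_i(\alpha_i)-\frac{1-h_i}2\Delta_i^2\Big)
+\frac12\Big\|\sum_{i\in S\cap J}h_i\Delta_ia_i\Big\|_\bH^2.
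\end{equation}
Take expectations and apply the ESO. The coefficient of $\Delta_i^2$ becomes
$\frac\theta2(h_i(1+v_i)-1)\le0$. Finally, with $z=a_i^\top w$ and
$\bar z=a_i^\top\bar w$, the Fenchel equality gives
\[
\ell_i(\beta_i)-\min\ell_i=f_i(\bar z)-f_i(z)-f_i'(z)(\bar z-z)
\le\tfrac12(z-\bar z)^2.\qedhere
\]
\end{proof}

\subsection{Proof of the theorem}

Write $\Psi=\Pout+\Pin$, where $\Pout(\alpha):=\min_{\alpha_K}\Psi$ depends
only on $\alpha_R$. Both parts are nonnegative. Fix the current iterate, and
mark values after one step with $+$.

\emph{The outer part.} Define
\[
\chi(y):=\min_\beta\Big\{\sum_{i\in K}\psi_i(\beta_i)+\tfrac12\|y+\bA_K\beta\|^2\Big\}.
\]
By Fenchel duality, $\chi$ is the conjugate of
$\frac12\|w\|^2+\sum_{i\in K}f_i(a_i^\top w)$. That function is $1$-strongly
convex for $\|\cdot\|_\bQ$, so $\chi$ is $1$-smooth for
$\|\cdot\|_{\bQ^{-1}}$. If $\bar\beta$ attains the minimum for
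$y=\bA_R\alpha_R$, then $\bar w=y+\bA_K\bar\beta$ and
$\Pin\ge\frac12\|\bA_K(\alpha_K-\bar\beta)\|^2=\frac12\|w-\bar w\|^2$.
Lemma~\ref{lem:step} with $J=R$ gives
\begin{equation}\label{eq:out}
\E\,\Pout^+\le(1-\theta)\Pout+\theta\kappa\Pin.
\end{equation}

\emph{The inner part.} Let $\tilde\alpha$ result from updating only the
coordinates in $S\cap K$. Apply Lemma~\ref{lem:step} with $J=K$ and
$\chi(y)=\frac12\|y+\bA_R\alpha_R\|^2$, so that $\bar w=w$. For $i\in K$ the
function $\ell_i$ is $1/\mu$-smooth, and $\ell_i'(\alpha_i)=\partial_i\Psi$.
Also, $\Psi$ is $\Gamma/\mu$-strongly convex in $\alpha_K$. Hence
$\mathrm{gap}\ge\frac\mu2\|\nabla_K\Psi\|^2\ge\Gamma\Pin$, and
\begin{equation}\label{eq:in}
\E\,\Pin(\tilde\alpha)\le(1-\theta\Gamma)\Pin.
\end{equation}
Here $\theta\Gamma\le1$, since $\Gamma\le1+\|a_i\|^2\le1+v_i$ for $i\in K$.

\emph{A bound for every step.} Use \eqref{eq:path} with $J=[n]$ and
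$\chi=\frac12\|\cdot\|^2$. Now $\beta_i$ minimizes $\ell_i$, so
$\Psi^+\le\Psi+\frac12(\kappa-1)\|\Delta\|^2$. By \eqref{eq:sc},
$\|\Delta\|\le\|\alpha-\alpha^*\|+\|\bA\|\|w-w^*\|\le\sqrt{2\kappa\Psi}$.
Therefore
\begin{equation}\label{eq:crude}
\Psi^+\le\kappa^2\Psi.
\end{equation}

\emph{Moments of order $s$.} Let $\mathcal E:=\{S\not\subseteq K\}$ and
$\bar q:=q\kappa^{2s}$. Note that $\theta\le q$. Outside $\mathcal E$ we have
$\Pout^+=\Pout$, so \eqref{eq:out} gives
$\E[\Pout^+\mid\mathcal E]\le(1-\theta/q)\Pout+\kappa\Pin$. Since
$z\mapsto z^s$ is concave and subadditive,
\[
\E(\Pout^+)^s\le(1-q)\Pout^s+q\big((1-s\theta/q)\Pout^s+\kappa^s\Pin^s\big)
\le(1-s\theta)\Pout^s+\bar q\,\Pin^s.
\]
Next, $(\Pin^+)^s\le\Pin(\tilde\alpha)^s+1_{\mathcal E}(\Psi^+)^s$. So
\eqref{eq:in} and \eqref{eq:crude} give
\[
\E(\Pin^+)^s\le(1-s\theta\Gamma)\Pin^s+\bar q\,(\Pout^s+\Pin^s).
\]
Thus the vector $z_t:=(\E\Pout^s,\E\Pin^s)^\top$ at time $t$ satisfies
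$z_{t+1}\le\bN z_t$ entrywise, where
\[
\bN:=\begin{pmatrix}1-s\theta&\bar q\\ \bar q&1-s\theta\Gamma+\bar q\end{pmatrix}.
\]
By \eqref{eq:sep}, $\theta\le\bar q\le s\theta\sqrt\Gamma/2$. Hence
$\Gamma\ge4$ and $s\theta(\Gamma-\frac12)-\bar q\ge s\theta\Gamma/2$. It follows
that
\[
(1-s\theta/2)\bI-\bN\succeq
\begin{pmatrix}s\theta/2&-\bar q\\-\bar q&s\theta\Gamma/2\end{pmatrix}\succeq0.
\]
As $\bN$ is symmetric with nonnegative entries, its norm is its largest
eigenvalue, which is at most $1-s\theta/2$. We conclude that
$\E\Psi_t^s\le\sqrt2\|z_t\|\le2(1-s\theta/2)^t\Psi_0^s$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{sec:prooflower}

\subsection{Notation and two classical facts}

Since $T_\mu$ does not decrease when $\mu$ decreases, it suffices to treat one
small $\mu$. Throughout, $C$ and $b$ denote positive constants that depend only
on $\bU$, and $C$ may change from line to line. We take $\mu\le1/(6n)$ small
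enough in terms of these constants. Fix $\hat S$ and $\theta$ with
$T\le\Lambda\|\bU\|_F^2$, and put
\[
\eta:=\Lambda\theta,\qquad
\omega_i:=\Lambda h_i\|u_i\|^2=\frac{\eta\|u_i\|^2}{p_i},\qquad
F:=\{i:\omega_i\le3\}.
\]
We will show that $F$ contains a basis and that $\theta T>1/5$.

We use only the losses $f_i(z)=c_iz^2/2$ with $c_i\in[\mu,1]$. For these,
\begin{equation}\label{eq:lin}
2\Psi=\sum_i\frac{\alpha_i^2}{c_i}+\Lambda\|\bU\alpha\|^2+\|\bZ\alpha\|^2,
\qquad
\alpha_i^+=\alpha_i-h_i\big(\alpha_i+c_i(\bG\alpha)_i\big)\quad(i\in S).
\end{equation}
The recursion makes sense for complex $c_i$, and its iterates are polynomials
in the $c_i$. If all $|c_i|\le1$, one step is a linear map of norm at most
\begin{equation}\label{eq:rho}
\rho(S):=1+C\Lambda\sum_{i\in S}h_i,\qquad\text{and}\qquad
\E\rho(\hat S)\le e^{C\eta}.
\end{equation}

The difficulty is that long steps might cancel one another. We rule this out
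by varying the $c_i$, in the spirit of Herman's subharmonicity method for
Lyapunov exponents \cite{Herman}. We need two facts.
\begin{itemize}
\item[(F1)] For $0<c<1$ there are a probability measure $\nu_c$ on $[c,1]$ and
a number $\varpi_c\in(0,1)$, with $\varpi_c\to0$ as $c\to0$, such that every
polynomial $g$ satisfies
\[
\log|g(0)|\le(1-\varpi_c)\int\log|g|\,d\nu_c+\varpi_c\log\max_{|x|\le1}|g(x)|.
\]
This is the harmonic measure inequality for $\log|g|$ on the unit disc slit
along $[c,1]$. The number $\varpi_c$ is the harmonic measure of the circle seen
from $0$ \cite[Chapter~4]{Ransford}.
\item[(F2)] There is an absolute constant $C_0\ge1$ with the following
property. If $g$ is a real polynomial of degree at most $k$ and $x$ is uniform
on $[1/2,1]$, then with probability at least $1/2$, every coefficient of $g$
has modulus at most $C_0^k|g(x)|$. Indeed, the Remez inequality bounds
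$\max_{[1/2,1]}|g|$ by $8^k$ times the median of $|g(x)|$. Each coefficient is
at most $e^{O(k)}$ times this maximum \cite[Chapter~5]{BE}.
\end{itemize}

\subsection{Four lemmas}

The first lemma says that an example outside $F$ takes very long steps.

\begin{lemma}\label{lem:gap}
If $j\notin F$, then $\omega_j\ge1/(C\varpi_\mu)$.
\end{lemma}
\begin{proof}
Take $c_j=1$, $c_i=x$ for $i\ne j$, and $\alpha^{(0)}=e_j$. Let
$g_t(x):=\alpha_j^{(t)}$. At $x=0$ the other coordinates stay zero, and each
draw of $j$ multiplies $\alpha_j$ by $1-h_j(1+\bG_{jj})\le1-\omega_j<-2$. Thus
$\E\log|g_t(0)|\ge p_jt\log2$. By \eqref{eq:rho},
$\E\log\max_{|x|\le1}|g_t|\le C\eta t$.

For $x\in[\mu,1]$ and $t\ge T$, \eqref{eq:T} gives
$g_t(x)^2\le2\Psi_0=1+\bG_{jj}$ except with probability $e^{-t/T}$. Also,
$|g_t(x)|\le\rho([n])^t$ always. Hence $\E\log^+|g_t(x)|$ is bounded uniformly
in $t$ and $x$. Take expectations in (F1) with $c=\mu$, divide by $t$, and let
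$t\to\infty$. We get $p_j\log2\le C\varpi_\mu\eta$, which is the claim.
\end{proof}

Let $V$ be the span of $\{u_i:i\in F\}$, and let $\Pi$ be the orthogonal
projection onto $V$. Choose $K\subseteq F$ indexing a basis of $V$, and put
$J:=\{i:u_i\in V\}$. Define
\begin{equation}\label{eq:curv}
c_i=\frac x{3n}\quad(i\in K),\qquad c_i=2\mu x\quad(i\in J\setminus K).
\end{equation}
For $x\in[1/2,1]$ these numbers lie in $[\mu,1]$. If $F\ne\emptyset$, then
$\eta\le C$, because $\eta\|u_i\|^2\le3p_i$ for $i\in F$.

\begin{lemma}\label{lem:moment}
Let $F\ne\emptyset$ and let $x\in\mathbb C$ satisfy $|x-1|\le3/4$. Run
\eqref{eq:lin} with \eqref{eq:curv}, updating only the coordinates in $J$. Use
i.i.d.\ sets whose inclusion probabilities are at most $2p_i$ on $J$ and at
least $p_i/2$ on $K$. Then, with $y^{(t)}:=\Lambda\Pi\bU\alpha^{(t)}$,
\[
\E\|\alpha^{(t)}\|\le Ce^{C\theta t}\|\alpha^{(0)}\|,\qquad
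\E\|y^{(t)}\|\le e^{-b\eta t}\|y^{(0)}\|+Ce^{C\theta t}\|\alpha^{(0)}\|.
\]
\end{lemma}
\begin{proof}
For $i\in J$ we have $(\bG\alpha)_i=u_i^\top y+(\bZ^\top\bZ\alpha)_i$.
Therefore, given the current iterate,
\[
y^+=(\bI-x\bB)y+y',\qquad
\bB:=\frac1{3n}\sum_{i\in S\cap K}\Lambda h_iu_iu_i^\top,\qquad
\E\|y'\|\le C\eta(\mu\|y\|+\|\alpha\|).
\]
Since $K\subseteq F$, we have $0\preceq\bB\preceq\bI$. Moreover,
$2\operatorname{Re}x-|x|^2=1-|1-x|^2\ge7/16$. Hence
$\|(\bI-x\bB)y\|^2\le\|y\|^2-\frac7{16}\,\bar y^\top\bB y$, where $\bar y$ is
the complex conjugate. Now $\E\bB\succeq\frac\eta{6n}\bU_K\bU_K^\top$, and $y$
lies in the complex span of the columns of $\bU_K$. By Jensen's inequality,
$\E\|(\bI-x\bB)y\|\le(1-2b\eta)\|y\|$ for some $b$ with $2b\eta\le1$. For small
$\mu$ we obtain, with one constant $C$,
\[
\E\|y^+\|\le(1-b\eta)\|y\|+C\eta\|\alpha\|,\qquad
\E\|\alpha^+\|\le\|\alpha\|+C\theta(\|\alpha\|+\|y\|).
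\]
So $\E\|\alpha^{(t)}\|+\frac C{b\Lambda}\E\|y^{(t)}\|$ grows by a factor of at
most $1+(C+C^2/b)\theta$ per step. Since
$\|y^{(0)}\|\le\Lambda\|\bU\|\|\alpha^{(0)}\|$, the first bound follows.
Inserting it into the recursion for $y$ gives the second.
\end{proof}

\begin{lemma}\label{lem:span}
$V=\R^r$.
\end{lemma}
\begin{proof}
Suppose not. Among the indices outside $J$, let $j$ have the largest $p_j$. Put
$u^\perp:=u_j-\Pi u_j$ and $\delta:=\|u^\perp\|$. There are finitely many
possible pairs $(j,V)$, so $\delta\ge1/C$. By Lemma~\ref{lem:gap}, we can make
$\omega_j$ exceed any constant by taking $\mu$ small.

We first note that $p_jT\ge1/2$. Indeed, take all $c_i=1$ and start at the
minimizer of $\Psi$ subject to $\alpha_j=1$. Then $\Psi_t\ge\Psi_0>0$ until $j$
is drawn, so \eqref{eq:T} gives $1-p_jT\le(1-p_j)^T\le1/e$.

\emph{Step 1: random losses.} Take $c_j=x_1$, take $c_i=x_2$ for the other
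indices outside $J$, and use \eqref{eq:curv} on $J$. Let $x_1$ and $x_2$ be
uniform on $[1/2,1]$ and let $x$ have law $\nu_{1/2}$, independently of each
other and of the minibatches. Start at $\alpha^{(0)}=e_j$, so that
$2\Psi_0\le\Lambda(3+\|u_j\|^2)$. Fix an integer $L\ge64$, depending only on
$\bU$, with $e^{-L}(3+\|u_j\|^2)<\delta^2$. Set $t:=LT$ and
\[
g(x_1,x_2,x):=\delta^{-2}(u^\perp)^\top\bU\alpha^{(t)}.
\]
Since $2\Psi_t\ge\Lambda\delta^2g^2$, the inequality $|g|\ge1$ implies
$\Psi_t>e^{-L}\Psi_0$. We will show that $\Prob(|g|\ge1)\ge5/32>e^{-L}$. The
same bound then holds for some fixed $(x_1,x_2,x)$, which contradicts
\eqref{eq:T}.

\emph{Step 2: one coefficient of $g$.} Suppose that $j$ is drawn $m$ times in
the first $t$ steps. At $x_2=0$, the coordinates outside $J\cup\{j\}$ stay zero
and $g=\alpha_j^{(t)}$. A step that draws $j$ is affine in $x_1$, with linear
part $-h_je_je_j^\top\bG$. The other steps neither involve $x_1$ nor change
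$\alpha_j$. Hence the coefficient of $x_1^mx_2^0$ in $g$ is
\begin{equation}\label{eq:coef}
\prod_{k=1}^m\big(-\Lambda h_j\,\xi_k(x)\big),\qquad
\xi_k(x):=\Lambda^{-1}e_j^\top\bG\,\Phi_k(x)\,e_j.
\end{equation}
Here $\Phi_k(x)$ is the product of the steps strictly between the $(k-1)$-th
and the $k$-th draw of $j$, updating only coordinates in $J$. (For $k=1$ these
are the steps before the first draw.) Let $l_k$ be the number of these steps.

\emph{Step 3: the factors are rarely small.} Define
$\zeta_k:=\log^+\big(\delta^2/(2|\xi_k(x)|)\big)$. We claim that, conditionally
on the times at which $j$ is drawn,
\begin{equation}\label{eq:zeta}
\E\zeta_k\le C.
\end{equation}
We have $\xi_k(0)=\bG_{jj}/\Lambda\ge\delta^2$. If $F=\emptyset$, then
$J=\emptyset$, so $\xi_k$ is constant and $\zeta_k=0$.

Let $F\ne\emptyset$. Then $\theta t\le L\eta\|\bU\|_F^2\le C$. For $i\in K$ we
have $p_j/p_i\le C/\omega_j\le1/2$. Under our conditioning, the minibatches in
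$\Phi_k$ are i.i.d.\ copies of $\hat S$ given $j\notin\hat S$. Their inclusion
probabilities are at most $p_i/(1-p_j)\le2p_i$, and on $K$ they are at least
$p_i-p_j\ge p_i/2$. So Lemma~\ref{lem:moment} applies to
$\alpha=\Phi_k(x)e_j$. This vector satisfies $\bU\alpha=u^\perp+y/\Lambda$, and
hence
\[
\xi_k(x)-\delta^2=\Lambda^{-1}\big(u_j^\top y+(\bZ^\top\bZ\alpha)_j\big).
\]
For $|x-1|=3/4$ it follows that
$\E|\xi_k(x)-\delta^2|\le C(e^{-b\eta l_k}+1/\Lambda)$. By Cauchy's formula,
the maximum of $|\xi_k-\delta^2|$ on $[1/2,1]$ is at most three times its mean
on that circle. Markov's inequality now shows that the event
$\mathcal B:=\{\min_{[1/2,1]}|\xi_k|<\delta^2/2\}$, which depends only on the
minibatches, satisfies
\[
\Prob(\mathcal B)\le C(e^{-b\eta l_k}+1/\Lambda).
\]
Outside $\mathcal B$ we have $\zeta_k=0$.

Let $Y$ be the sum of $\log\rho(S)$ over the $l_k$ steps. On the unit disc,
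$|\xi_k|\le Ce^Y$, where we may take $C\ge\delta^2$. Rearranging (F1) gives
\[
\int\zeta_k\,d\nu_{1/2}\le\int\log\frac{Ce^Y}{|\xi_k|}\,d\nu_{1/2}
\le\frac1{1-\varpi_{1/2}}\log\frac{Ce^Y}{\delta^2}.
\]
Thus $\E\zeta_k\le C(1+\E[Y1_{\mathcal B}])$. As in \eqref{eq:rho},
$\E e^Y\le e^{C'\eta l_k}$ for a constant $C'$ depending only on $\bU$. Since
$Y\le C'\eta l_k+e^{Y-C'\eta l_k}$,
\[
\E[Y1_{\mathcal B}]\le C'\eta l_k\Prob(\mathcal B)+1
\le C\big(\eta l_ke^{-b\eta l_k}+\theta l_k\big)+1\le C.
\]
This proves \eqref{eq:zeta}.

\emph{Step 4: from the coefficient to the value.} Let $m'$ be the number of
minibatches, among the first $t$, that are not contained in $J$. By the choice
of $j$, $\E m'\le np_jt$. By \eqref{eq:zeta}, $\E\sum_{k\le m}\zeta_k\le Cp_jt$.
Also, $m$ is binomial with mean $p_jt\ge32$. By the inequalities of Chebyshev
and Markov, each of the events
\[
m\ge p_jt/2,\qquad m'\le8np_jt,\qquad\sum_{k\le m}\zeta_k\le8Cp_jt
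\]
fails with probability at most $1/8$. None of them depends on $x_1$ or $x_2$.
When all three hold, $m'\le16nm$ and the coefficient \eqref{eq:coef} has
modulus at least
\[
\Big(\frac{\omega_j\delta^2}{2\|u_j\|^2}\Big)^me^{-\sum_k\zeta_k}
\ge(\omega_j/C)^m.
\]
The degree of $g$ in each of $x_1$ and $x_2$ is at most $m'$. Apply (F2) first
to the coefficient of $x_1^m$, as a polynomial in $x_2$, and then to $g$ as a
polynomial in $x_1$. With conditional probability at least $1/4$,
\[
|g|\ge C_0^{-32nm}(\omega_j/C)^m\ge1,
\]
provided $\mu$ is small enough. Hence
$\Prob(|g|\ge1)\ge\frac58\cdot\frac14$, as required.
\end{proof}

\begin{lemma}\label{lem:slow}
$\theta T>1/5$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:span}, $K$ is a basis and $J=[n]$. Use \eqref{eq:curv} with
$x=1/2$. Since $r<n$, there is some $i\notin K$, and it has $c_i=\mu$. Choose
$\alpha^{(0)}$ supported on $K\cup\{i\}$ with $\alpha_i^{(0)}=1$ and
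$\bU\alpha^{(0)}=0$. Then $\|\alpha^{(0)}\|\le C$, $y^{(0)}=0$ and
$2\Psi_0\le1/\mu+C$.

Suppose that $\theta T\le1/5$. Lemma~\ref{lem:moment} gives
$\E|(\bG\alpha^{(t)})_i|\le C$ for $t\le T$. So
$\epsilon_t:=\E|\alpha_i^{(t)}-1|$ satisfies
$\epsilon_{t+1}\le\epsilon_t+\theta(1+\epsilon_t+C\mu)$. For small $\mu$ this
yields
\[
\epsilon_T\le(1+C\mu)(e^{1/5}-1)<0.23.
\]
On the other hand, by \eqref{eq:T}, with probability at least $1-1/e$ we have
\[
|\alpha_i^{(T)}|\le\sqrt{2\mu\Psi_T}\le\sqrt{(1+C\mu)/e}<0.62.
\]
Hence $\epsilon_T\ge0.38\,(1-1/e)>0.24$, a contradiction.
\end{proof}

\subsection{Proof of the theorem}

By Lemma~\ref{lem:span}, $K\subseteq F$ is a basis. For $i\in K$, the
definition of $F$ and Lemma~\ref{lem:slow} give
\[
p_i\ge\frac{\Lambda\theta\|u_i\|^2}3\ge\frac{\Lambda\|u_i\|^2}{15\,T},
\]
which is \eqref{eq:must}. Summing over $K$ and using
$\sum_ip_i=\E|\hat S|\le\tau$ gives $T\ge\Lambda W/(15\tau)$. Using $p_i\le1$
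gives $T\ge\Lambda W_\infty/15$. In the remaining case,
$T>\Lambda\|\bU\|_F^2$, both bounds hold trivially. \qed

\end{document}
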